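# A short proof of the Rényi-2 bound on Gaussian key distillation, valid for two-way communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lami, Mišta and Adesso proved that the secret key distillable from a Gaussian state by local Gaussian operations, classical processing and one-way public communication is at most its Rényi-2 Gaussian entanglement of formation $E_{F,2}^{\rm G}$, with equality for pure states. We give a short proof from textbook facts. It rests on one entropic quantity that is symmetric in the two parties and that neither of them can increase. The argument applies to any finite number of rounds of two-way communication. It therefore also improves their two-way bound from $2E_{F,2}^{\rm G}$ to $E_{F,2}^{\rm G}$, as they conjectured. We use neither the additivity of $E_{F,2}^{\rm G}$ nor its equality with the Gaussian squashed entanglement. We also give short proofs of their results on the Gaussian intrinsic entanglement, including its equality with $E_{F,2}^{\rm G}$ for normal covariance matrices.

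## I. Introduction

Gaussian states and measurements are the most accessible tools of quantum optics, and together with classical post-processing they suffice to generate secret key [1]. Lami, Mišta and Adesso [2] asked how much key they can generate when the eavesdropper holds a purification of the state. Their main theorem bounds the one-way rate by the Rényi-2 Gaussian entanglement of formation $E_{F,2}^{\rm G}$ [3, 4], and shows that pure states attain the bound. Separate arguments in [2] treat two-way communication. They give $2E_{F,2}^{\rm G}$ in general, and $E_{F,2}^{\rm G}$ if all modes are measured before any message is sent. The factor $2$ was conjectured there to be unnecessary.

The proof in [2] is the only one of which we are aware. Its one-way converse introduces an auxiliary key rate, compares it with the true one, and applies three entropic continuity estimates. It then evaluates an optimisation over $n$-copy measurements through two theorems of [5], namely that $E_{F,2}^{\rm G}$ equals a Gaussian squashed entanglement and that it is additive.

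Here we replace all three converse arguments by one. After fixing notation (Section II) and the protocols (Section III), we prove in Section IV that $E_{F,2}^{\rm G}$ bounds the two-way rate, and that one-way protocols attain it on pure states (Theorem 1). The converse consists of the chain rule, data processing, Fano's inequality and one explicit single-copy measurement for Eve. Section V recovers the results of [2] on the Gaussian intrinsic entanglement (Theorem 5). No result of [2] or [5] is assumed.

Several ideas are borrowed. As in [2], we let Eve measure so that a pure state remains, we simulate the protocol classically in phase space (see also [6]), and we use homodyne detection for the lower bounds. Following a mutual information through a public discussion goes back to Maurer [7] and to Ahlswede and Csiszár [8]. Evaluating pure-state entanglement on the side of the idle party is a standard device [9]. Trade-offs between extracted information and remaining entanglement appear in [10, 11]. The closest relatives of our quantity that we know are the potentials of Ding, Quek, Shor and Wilde [12] and of Wilde [13], which are designed for classical communication in one direction. The new point is the symmetric quantity (6), in which the entropy term is conditioned on only one of the two private records.

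## II. Continuous variable preliminaries

All systems have finitely many modes, and logarithms are to base $2$. Unreferenced facts in this section are textbook material [14].

### A. Gaussian states in phase space

An $m$-mode system has quadratures $r=(x_1,\dots,x_m,p_1,\dots,p_m)^\intercal$, with $[r,r^\intercal]=i\Omega$. A Gaussian state is specified by its mean $s$ and its quantum covariance matrix (QCM) $V\ge i\Omega$. Its Wigner function is the normal density $\mathcal N(s,V/2)$. We call a random vector $W$ with this density a *sample* of the state. We write $V^x,V^p$ for the position and momentum blocks of $V$, and set

$$M(V):=\tfrac12\log\det V=-\log\operatorname{Tr}\rho^2 .$$

The second expression shows that $M(V)\geq0$, and that $M(\gamma_A)=M(\gamma_B)$ for a pure QCM $\gamma_{AB}$.

For a random vector in $\mathbb R^{2m}$, we let $h$ denote the differential entropy **minus** $m\log(\pi e)$, and likewise for conditional entropies. A sample of a Gaussian state then has

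$$h(W)=M(V)\ge0. \tag{1}$$

Every conditional density to which we apply $h$ is a mixture of Gaussian Wigner functions, and so is bounded by $\pi^{-m}$. These entropies are therefore well defined in $(-\infty,+\infty]$, and satisfy

$$h(W|Z)=I(W:Z'|Z)+h(W|ZZ'). \tag{2}$$

We never subtract such quantities, so no energy constraint is needed.

### B. Gaussian operations

Gaussian operations act on samples by the following rules.

* Appending a vacuum mode appends an independent sample of the vacuum.
* A Gaussian unitary applies an affine symplectic map to the coordinates of the modes involved.
* A Gaussian measurement is specified by a QCM $\Gamma$, its *seed*. The outcome is distributed as the coordinates of the measured modes plus independent $\mathcal N(0,\Gamma/2)$ noise. Given the outcome, the other coordinates form a sample of the post-measurement state, which is Gaussian.

The last rule is the usual Schur complement formula, read as the formula for conditioning a normal vector. In particular, the post-measurement QCM is independent of the outcome and is no larger than the QCM of the same modes before the measurement. A pure seed gives a rank-one measurement, which takes pure states to pure states.

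### C. Entanglement of Gaussian states

The Rényi-2 Gaussian entanglement of formation is [3, 4]

$$E_{F,2}^{\rm G}(V_{AB}):=\inf\{M(\gamma_A):\ \gamma_{AB}\le V_{AB},\ \gamma_{AB}\text{ a pure QCM}\}. \tag{3}$$

For a real $m\times m$ matrix $T>0$, let $\gamma[T]$ be the pure QCM with position block $T$, momentum block $T^{-1}$ and no cross terms. For a bipartition of the modes we have $\det (T^{-1})_A=\det T_B/\det T$, and hence

$$M(\gamma[T]_A)=\frac12\log\frac{\det T_A\det T_B}{\det T}=:I_M(T). \tag{4}$$

This is also the mutual information between the two parts of a normal vector with covariance proportional to $T$.

Local Gaussian unitaries turn any pure bipartite Gaussian state into a product of two-mode squeezed vacua and local vacua [15], whose QCM has the form $\gamma[T]$. Finally, the pure seed $\Gamma(t):=\gamma[t\mathbb 1]$ approximates homodyne detection as $t\to0^+$. On a state with QCM $V$, the position half of its outcome has covariance $(V^x+t\mathbb 1)/2$.

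## III. Gaussian key distillation protocols

We use the model of [2], broken into elementary moves. Alice and Bob keep private records $X$ and $Y$, initially empty, and there is a public record $C$. Records may be continuous, with values in standard Borel spaces. In one move Alice does one of the following:

1. adds fresh local randomness to $X$;
2. appends a vacuum mode;
3. applies a Gaussian unitary to her modes;
4. makes a Gaussian measurement on some of her modes and adds the outcome to $X$;
5. adds a message to $C$.

Her unitaries, seeds and messages are arbitrary measurable functions of $(X,C)$. Bob's moves are the same, with $Y$ in place of $X$.

A protocol with Gaussian local operations and public communication (**GLOPC**) is a finite sequence of moves. At its end Alice computes a key $S$ from $(X,C)$, and Bob computes a key $S'$ from $(Y,C)$. In a **1-GLOPC** protocol only Alice sends messages. In a **GLMPC** protocol both parties begin by measuring all their modes with fixed seeds, and then use only moves 1 and 5.

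Let $\Psi_{ABE}$ purify the Gaussian state with QCM $V_{AB}$, whose mean we may remove by local displacements. We call $\Lambda$ an $(n,N,\epsilon)$ protocol if, for some state $\omega$,

$$\big\|\Lambda(\Psi_{ABE}^{\otimes n})-(\kappa_N)_{SS'}\otimes\omega_{CE^n}\big\|_1\le\epsilon,\qquad \kappa_N:=\frac1N\sum_{k=1}^N|kk\rangle\langle kk| . \tag{5}$$

Any two purifications are related by channels on $E$, so the choice of $\Psi$ does not matter. A rate $R\geq 0$ is achievable if there are $(n,2^{\lceil Rn\rceil},\epsilon_n)$ protocols with $\epsilon_n\to0$. The suprema of the achievable rates for GLOPC, 1-GLOPC and GLMPC are denoted by $K^{\rm G}_\leftrightarrow$, $K^{\rm G}_\to$ and $K^{\rm G,M}_\leftrightarrow$, respectively.

## IV. The bound on the Gaussian secret key

**Theorem 1.** *Every bipartite QCM satisfies*

$$K^{\rm G}_\to(V_{AB})\le K^{\rm G}_\leftrightarrow(V_{AB})\le E_{F,2}^{\rm G}(V_{AB}).$$

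*For a pure QCM $\gamma_{AB}$, all three quantities equal $\frac12\log\det\gamma_A$.*

The statements about $K^{\rm G}_\to$ form the main theorem of [2], and the bound on $K^{\rm G}_\leftrightarrow$ is the inequality conjectured there. The first inequality holds by definition. We prove the second in Section IV A and treat pure states in Section IV B.

### A. The upper bound

The substance of the proof is the following lemma.

**Lemma 2.** *Suppose that the public record initially contains a random variable $Z$, and that, given $Z$, Alice and Bob share a pure Gaussian state with a fixed QCM $\tau_{AB}$. Then at the end of any GLOPC protocol*

$$I(X:Y|C)\le M(\tau_A).$$

*Proof.* We may assume that all seeds are pure. Indeed, by Williamson's theorem any seed $\Gamma$ dominates a pure seed $\Gamma_0$. The measuring party can use $\Gamma_0$, add local $\mathcal N(0,(\Gamma-\Gamma_0)/2)$ noise to the outcome, and keep both values. This only enlarges the private records.

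Now run the protocol on a sample $(W_A,W_B)$ of the initial conditional state, following the rules of Section II B and deleting coordinates once they are measured. By induction on the moves, $(X,Y,C)$ has the same law as in the quantum protocol. Moreover, given $(X,Y,C)$, the current vector $(W_A,W_B)$ is a sample of a pure Gaussian state. By (1), at every stage

$$h(W_A|XYC)=h(W_B|XYC)\ge0 .$$

Define

$$\Phi:=I(XW_A:Y|C)+h(W_B|YC). \tag{6}$$

The chain rule and (2) give

$$\Phi=I(X:Y|C)+I(W_A:Y|XC)+I(W_B:X|YC)+h(W_B|XYC). \tag{7}$$

Thus $\Phi\ge I(X:Y|C)$, and **$\Phi$ is unchanged when the roles of Alice and Bob are exchanged**.

A move of Alice produces a new record $X'$, new coordinates $W'_A$ and a possibly empty message $F$, using only $(X,W_A,C)$ and fresh randomness. It leaves $Y$ and $W_B$ alone. By the chain rule and data processing,

$$I(X'W_A':Y|CF)\le I(X'W_A'F:Y|C)\le I(XW_A:Y|C). \tag{8}$$

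Also $h(W_B|YCF)\le h(W_B|YC)$, by (2). So Alice's moves increase neither term of (6). By symmetry, Bob's moves do not increase $\Phi$ either.

At the start $X$ and $Y$ are empty, so $\Phi=h(W_B|Z)=M(\tau_B)=M(\tau_A)$. ∎

The two-way argument of [2] in effect follows $I(XW_A:YW_B|C)$, whose initial value is $2M(\tau_A)$. This is where the factor $2$ came from.

To pass to mixed states, recall that a state with QCM $V\ge\gamma$ is a randomly displaced version of the state with QCM $\gamma$ [3]. We let Eve read the displacement.

**Lemma 3.** *For every QCM $V_{AB}$ and every $\delta>0$, some Gaussian measurement on the system $E$ of some Gaussian purification leaves $AB$ in a pure state whose QCM $\tau$ satisfies $M(\tau_A)\le E_{F,2}^{\rm G}(V_{AB})+\delta$.*

*Proof.* Choose a pure $\gamma\le V$ within $\delta/2$ of the infimum (3), and put $L:=(V-\gamma)^{1/2}$. Prepare the $m$ modes of $AB$ with QCM $\gamma$, and $2m$ modes $E$ in the vacuum. Apply the Gaussian unitary $\exp(-i\,x_E^\intercal L\Omega\, r_{AB})$, which fixes $x_E$ and maps $r_{AB}$ to $r_{AB}+Lx_E$. The result is pure, and its $AB$ marginal has QCM $\gamma+L^2=V$.

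Measuring $E$ with the pure seed $\Gamma(t)$ leaves a pure QCM $\tau$. Conditioning on the position half of the outcome multiplies the covariance of $x_E$ by $t/(1+t)$. Conditioning on the other half can only reduce covariances further. Hence

$$\tau\le\gamma+\tfrac{t}{1+t}L^2\le\gamma+tV .$$

For small $t$ this gives $M(\tau_A)\le M(\gamma_A+tV_A)\le M(\gamma_A)+\delta/2$. ∎

The last ingredient is a standard consequence of Fano's inequality.

**Lemma 4.** *If classical random variables $S,S',C$ satisfy $\|P_{SS'C}-\kappa_N\otimes Q_C\|_1\le\epsilon$ for some law $Q_C$, then $I(S:S'|C)\ge(1-2\epsilon)\log N-2$.*

*Proof.* Since $\|P_C-Q_C\|_1\le\epsilon$, we have $\|P_{SS'C}-\kappa_N\otimes P_C\|_1\le2\epsilon$. A maximal coupling for each value of $C$ gives a uniform key $\hat S$, independent of $C$, with $\Pr\{S=S'=\hat S\}\ge1-\epsilon$. Then

$$\log N=I(\hat S:S|C)+H(\hat S|SC)\le I(S':S|C)+H(\hat S|S'C)+H(\hat S|SC).$$

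By Fano's inequality, each of the last two terms is at most $1+\epsilon\log N$. ∎

*Proof of the upper bound in Theorem 1.* Take an $(n,N,\epsilon)$ GLOPC protocol. Let Eve apply the measurement of Lemma 3 to each copy, and count her outcomes $Z$ as part of $C$. The protocol simply ignores them. The trace norm contracts under measurements, so (5) implies the hypothesis of Lemma 4. Eve's measurement commutes with the protocol, so we may regard it as made first. Therefore

$$(1-2\epsilon)\log N-2\ \overset{1}{\le}\ I(S:S'|C)\ \overset{2}{\le}\ I(X:Y|C)\ \overset{3}{\le}\ nM(\tau_A)\ \overset{4}{\le}\ n\big(E_{F,2}^{\rm G}(V_{AB})+\delta\big).$$

Step 1 is Lemma 4, step 2 is data processing, step 3 is Lemma 2 for the QCM $\tau^{\oplus n}$, and step 4 is Lemma 3. For an achievable rate $R$, put $N=2^{\lceil Rn\rceil}$ and $\epsilon=\epsilon_n$, divide by $n$, and let $n\to\infty$ and then $\delta\to0$. We obtain $R\le E_{F,2}^{\rm G}(V_{AB})$. ∎

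### B. Achievability for pure states

As in [2], the protocol is homodyne detection followed by classical key agreement [7, 8]. For completeness we include the usual hashing argument [16, 17], which yields (5) directly.

*Proof of the pure-state claim in Theorem 1.* By (3), $E_{F,2}^{\rm G}(\gamma_{AB})\le M(\gamma_A)$. It therefore suffices to achieve every rate $0<R<M(\gamma_A)$ with one-way communication. The state is pure, so $E$ is uncorrelated with it and can be ignored.

After local Gaussian unitaries, $\gamma=\gamma[T]$. Both parties measure each copy with seed $\Gamma(t)$ and keep the position outcomes. These have mutual information $I_M(T+t\mathbb 1)$, which tends to $M(\gamma_A)$ as $t\to0^+$ by (4). Mutual information is the supremum of its values on finite quantisations [18, Section 8.5]. So for some $t,\delta>0$ the parties obtain i.i.d. copies of finite-valued variables $(U,U')$ with $I(U:U')\ge R+4\delta$.

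Put $N=2^{\lceil Rn\rceil}$ and $J=2^{\lceil n(H(U|U')+2\delta)\rceil}$. Alice draws independent, uniformly random functions $f$ and $g$ from her strings of length $n$ to $\{1,\dots,J\}$ and $\{1,\dots,N\}$. She announces $C=(f,g,f(U^n))$ and sets $S=g(U^n)$.

*Agreement.* Bob lists the strings whose conditional probability given $U'^n$ is at least $2^{-n(H(U|U')+\delta)}$. He picks one with the announced value of $f$, if there is one, and applies $g$. The list has at most $2^{n(H(U|U')+\delta)}$ entries, and by the law of large numbers it contains $U^n$ with probability $1-o(1)$. Thus $\Pr\{S\ne S'\}\le o(1)+2^{-n\delta}$.

*Secrecy.* Strings of probability greater than $q:=2^{-n(H(U)-\delta)}$ have total weight $o(1)$. Consider the weight that $(f,g)$ sends from the other strings to a fixed one of the $JN$ pairs of values. It has mean $(1-o(1))/(JN)$ and variance at most $q/(JN)$. Summing standard deviations, the law of $(f(U^n),S)$ given $(f,g)$ has average $\ell_1$ distance from uniform at most

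$$o(1)+\sqrt{JNq}\le o(1)+2^{1-n\delta/2}.$$

Together, the two estimates give (5) with $\epsilon_n\to0$. ∎

## V. Comparison of Gaussian entanglement measures

The proof of Theorem 1 is complete. We now derive the remaining two theorems of [2] from the same lemmas.

The Gaussian intrinsic entanglement [19] and its regularisation are

$$E^{\rm G}_\downarrow(V):=\sup_{\Gamma_A,\Gamma_B}\inf_{\Gamma_E}I(X:Y|Z),\qquad E_\downarrow^{\rm G,\infty}(V):=\liminf_{n\to\infty}\frac1nE^{\rm G}_\downarrow(V^{\oplus n}).$$

Here $X,Y,Z$ are the outcomes of measuring a Gaussian purification of $V=V_{AB}$ with seeds $\Gamma_A,\Gamma_B,\Gamma_E$. The value is the same for all Gaussian purifications [19]. Following [2], a QCM is *normal* if local Gaussian unitaries can remove all its position–momentum cross terms. Every two-mode QCM is normal [20].

**Theorem 5.** *Every bipartite QCM $V$ satisfies*

$$K^{\rm G,M}_\leftrightarrow(V)\le E_\downarrow^{\rm G,\infty}(V)\le E_{F,2}^{\rm G}(V),\qquad E^{\rm G}_\downarrow(V)\le E_{F,2}^{\rm G}(V).$$

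*If $V$ is normal, then $E_\downarrow^{\rm G,\infty}(V)=E^{\rm G}_\downarrow(V)=E_{F,2}^{\rm G}(V)$.*

*Proof.* Let Eve use Lemma 3 on each of $n$ copies. Apply Lemma 2 to the protocol in which Alice and Bob each measure once and send nothing. Letting $\delta\to0$, we get

$$E^{\rm G}_\downarrow(V^{\oplus n})\le nE_{F,2}^{\rm G}(V)\quad\text{for all }n. \tag{9}$$

Next, take an $(n,N,\epsilon)$ GLMPC protocol with initial outcomes $X_0,Y_0$. Let Eve make any Gaussian measurement, and count her outcome $Z$ as part of $C$. By (8) with $W_A$ omitted, the later moves do not increase $I(X:Y|C)$. Lemma 4 then gives

$$(1-2\epsilon)\log N-2\le\inf_{\Gamma_{E^n}}I(X_0:Y_0|Z)\le E^{\rm G}_\downarrow(V^{\oplus n}).$$

Hence $K^{\rm G,M}_\leftrightarrow\le E_\downarrow^{\rm G,\infty}$.

It remains to reverse (9) for a normal $m$-mode QCM $V$. Both sides are invariant under local Gaussian unitaries, so assume that $V$ has no cross terms. As in [3], we then have $\gamma[T']\le V$ exactly when $(V^p)^{-1}\le T'\le V^x$.

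Any Gaussian measurement by Eve on a purification of $n$ copies leaves a QCM $\tau\le V^{\oplus n}$. Put $T:=\tau^x$. The uncertainty relation $(u^\intercal\tau^xu)(v^\intercal\tau^pv)\ge(u^\intercal v)^2$, with $v=(\tau^p)^{-1}u$, gives $T\ge(\tau^p)^{-1}$. Therefore

$$\big((V^p)^{-1}\big)^{\oplus n}\le T\le(V^x)^{\oplus n}. \tag{10}$$

Let $(a_1,b_1,\dots,a_n,b_n)$ be a normal vector with covariance $T$, split by copy and by party. Let $T_i$ be the covariance of $(a_i,b_i)$ given $a_{<i}:=(a_1,\dots,a_{i-1})$. Since

$$w^\intercal T_iw=\min_z\operatorname{Var}\big(w\cdot(a_i,b_i)+z\cdot a_{<i}\big),$$

the matrix $T_i$ is monotone in $T$. So (10) implies $(V^p)^{-1}\le T_i\le V^x$, that is, $\gamma[T_i]\le V$. The chain rule, (4) and (3) now give

$$I_M(T)\ge\sum_{i=1}^nI(a_i:b_i|a_{<i})=\sum_{i=1}^nM(\gamma[T_i]_A)\ge nE_{F,2}^{\rm G}(V). \tag{11}$$

Let Alice and Bob both use the seed $\Gamma(t)$. Then

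$$I(X:Y|Z)\ \overset{1}{\ge}\ I_M(T+t\mathbb 1)\ \overset{2}{\ge}\ I_M(T)-\frac{nm}{2}\log\big(1+t\|V^p\|_\infty\big).$$

Step 1 discards the momentum outcomes. Step 2 applies $T\le T+t\mathbb 1\le(1+t\|V^p\|_\infty)T$, which follows from (10), to the determinants in (4). The error term does not depend on Eve's measurement. Using (11), taking the infimum over her measurements and letting $t\to0^+$, we obtain $E^{\rm G}_\downarrow(V^{\oplus n})\ge nE_{F,2}^{\rm G}(V)$. ∎

## VI. Conclusions

Once Eve has measured and all records are given, a Gaussian protocol with pure seeds keeps the shared state pure, so the two local Wigner entropies agree. This makes the quantity (6) symmetric, and data processing then bounds the key by $E_{F,2}^{\rm G}$ whichever party speaks. In particular, interaction does not raise the Gaussian secret key rate of a pure Gaussian state above its Rényi-2 entropy of entanglement.

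We do not claim that the bound is attained on mixed states, nor that $E^{\rm G}_\downarrow=E_{F,2}^{\rm G}$ beyond normal covariance matrices.
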